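# Universal Portfolio Selection with the Fewest Experts

Claude

*Autonomous unpublished manuscript*

**Abstract** Strategies based on the *weak aggregating algorithm* choose each portfolio from the cumulative gains of stationary experts. In this paper, we determine how many experts any such rule needs in order to stay within regret $R$ of the *best constant rebalanced portfolio* over $T$ days. For a fixed number $N$ of stocks, the answer is asymptotically

$$\frac{N}{(N-1)!}\left(\frac{\ln^2(T/R)}{2\pi^2}\right)^{N-1},$$

for all sublinear $R$ down to the minimax regret plus a constant. Merely matching the best expert requires at least order $(T/R)^{(N-1)/2}$ experts. We first construct a strategy *IUP* that attains the smaller number. We then prove that no continuous, order-independent summary of the market does better, even in the leading constant. Finally, we show that once there are about $\log_2 T$ stocks, polylogarithmic regret requires such a summary to have dimension $T^{1-o(1)}$.

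**Keywords** Online portfolio selection · Expert advice · Universal portfolio · Sufficient statistics

## 1 Introduction

Cover (1991) showed that an investor can match the growth rate of the *best constant rebalanced portfolio* (BCRP) on every sequence of prices. His *universal portfolio* (UP) treats each *constant rebalanced portfolio* (CRP) as an expert and consults the wealth of all of them.

Zhang and Yang (2016) applied the *weak aggregating algorithm* (WAA) of Kalnishkan and Vyugin (2008) to two sets of experts. Their strategy WAAS consults the $N$ single stocks, and its guarantee is relative to the best stock. Their strategy WAAC consults the continuum of CRPs, and its guarantee is relative to BCRP. In several of their experiments, WAAS beats all of its own experts and comes close to BCRP. This raises the question of what lies between the two strategies: how many experts must be consulted to guarantee the performance of BCRP?

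The usual answer is to take so many experts that one of them is nearly as good as BCRP. This needs a number of experts polynomial in the horizon. In this paper, we show that the true number is polylogarithmic, and we find its leading constant. With $d=N-1$, regret $R$ over $T$ days requires, and is achieved with,

$$(1+o(1))\,\kappa_N\ln^{2d}(T/R)\ \text{ experts},\qquad \kappa_N=\frac{N}{d!\,(2\pi^2)^d}.$$

For two stocks, the least daily loss of growth rate that $K$ experts can guarantee is therefore $e^{-(\pi+o(1))\sqrt K}$.

The strategy uses its experts as measurements, from which it reconstructs the wealth of every other CRP. The lower bound covers every rule that acts on a continuous, recursively updated summary which ignores the order of past days. Thus the cumulative gains of well-chosen experts are asymptotically the smallest summary of this kind.

Section 2 fixes notation and reviews earlier work. Section 3 defines the classes of strategies and collects the tools. Section 4 presents the strategy and its competitive performance, and Sect. 5 proves its optimality. Section 6 treats markets with many stocks, and Sect. 7 concludes.

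## 2 Notation and Literature Review

There are $N\ge2$ stocks, and $d=N-1$. A trading day is a nonzero vector of price relatives $\mathbf x=(x^1,\dots,x^N)\in[0,\infty)^N$. Portfolios belong to

$$\mathbf B=\{\mathbf b:\ b^i\ge0,\ \mathbf 1\cdot\mathbf b=1\}.$$

A history $H=(\mathbf x_1,\dots,\mathbf x_t)$ has length $|H|=t$. It is *positive* if all its price relatives are positive. The wealth and cumulative gain of a CRP, and the cumulative gain of BCRP, are

$$S_t(\mathbf b)=\prod_{s=1}^t\mathbf b\cdot\mathbf x_s,\qquad G^{\mathbf b}(H)=\ln S_t(\mathbf b),\qquad G^*(H)=\max_{\mathbf b\in\mathbf B}G^{\mathbf b}(H).$$

A strategy chooses $\mathbf b_s$ as a function of the preceding days and gains $G(H)=\sum_s\ln(\mathbf b_s\cdot\mathbf x_s)$. Its *regret* is $G^*(H)-G(H)$. It is *universal* if its worst-case regret over $T$ days is $o(T)$. Appending days equal to $\mathbf 1$ changes no gain, so a regret bound for length $T$ also holds for shorter histories.

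For a prior $\mu$ on $\mathbf B$, UP plays

$$\mathbf b_t=\frac{\int\mathbf b\,S_{t-1}(\mathbf b)\,d\mu}{\int S_{t-1}(\mathbf b)\,d\mu}$$

and has wealth $\int S_T\,d\mu$. With the Dirichlet$(\frac12,\dots,\frac12)$ prior, its worst-case regret is $\frac d2\ln T+O(1)$, which is optimal (Cover and Ordentlich 1996; Ordentlich and Cover 1998). The exact recursion of Cover and Ordentlich (1996) keeps order $T^d$ numbers.

A grid of CRPs containing a near-best expert is also large. If the days are coordinate vectors with frequencies $\mathbf p$, Pinsker's inequality shows that the CRP $\mathbf c$ trails BCRP by at least $T\|\mathbf p-\mathbf c\|_1^2/2$. Hence the grid needs $\Omega((T/R)^{d/2})$ points for one of them to be always within $R\ge1$ of BCRP.

Other strategies use statistics that depend on the investor's own past decisions, and therefore on the order of the days. The exponentiated gradient update of Helmbold et al. (1998) is an example, and Foster et al. (2018) developed a general theory of such statistics. Jouanne et al. (2026) recently obtained regret $O(N^2\ln T)$ with $N^2+2N$ stored numbers, and regret of optimal order with polynomially many. In contrast, the strategy of Jézéquel et al. (2022) ignores the order of the days, as UP, WAAS and WAAC do, and it stores the whole history.

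For order-independent summaries, the classical result is that exact sufficient statistics of fixed dimension essentially exist only in exponential families (Koopman 1936). Approximate statistics based on polynomials were used by Huggins et al. (2017) for Bayesian inference, and by Ryu and Bhatt (2022) to bound the wealth of a two-stock UP. We know of no earlier determination of the dimension needed for a given portfolio regret.

Several ideas below are borrowed. Counting dimensions by volume in position and frequency follows Landau (1967). The use of the Borsuk–Ulam theorem against continuous encodings follows DeVore et al. (1989). Mixing with the uniform portfolio is due to Helmbold et al. (1998). Rates of the form $e^{-c\sqrt K}$ are familiar from rational approximation (Newman 1964).

## 3 Finitely Many Experts for the Online Portfolio Selection Problem

A strategy *combines $K$ experts* if there are $\mathbf c_1,\dots,\mathbf c_K\in\mathbf B$ such that $\mathbf b_{t+1}$ is a function of $t$ and $S_t(\mathbf c_1),\dots,S_t(\mathbf c_K)$. The function is arbitrary. The WAA over $K$ CRPs is of this form for every prior and every fixed schedule of learning rates.

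More generally, a strategy *uses a $K$-dimensional summary* if there are maps $\Phi_t$ from positive histories of length $t$ to $\mathbb R^K$ with the following properties.

- $\Phi_t$ is continuous and is unchanged when the days are permuted.
- The value of $\Phi_{t+1}$ is determined by $t$, the value of $\Phi_t$, and $\mathbf x_{t+1}$.
- The portfolio $\mathbf b_{t+1}$ is determined by $t$ and the value of $\Phi_t$.

Let $K_N(T,R)$ be the least number of experts with which regret at most $R$ can be guaranteed on all histories of length $T$. Let $D_N(T,R)$ be the least dimension of a summary with which it can be guaranteed on positive histories. The experts' wealths form a summary, so $D_N(T,R)\le K_N(T,R)$.

We work in logarithmic coordinates. For $u\in\mathbb R^d$, put $u_N=0$ and

$$e^u=(e^{u_1},\dots,e^{u_N}),\qquad \mathbf b(u)=\frac{e^u}{\mathbf 1\cdot e^u},\qquad [u]=\max_{i\le N}u_i-\min_{i\le N}u_i.$$

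Then $[\cdot]$ is a norm, and $[u]\le\min\{\|u\|_1,2\|u\|_\infty\}$. For a frequency $\xi\in\mathbb R^d$, put $\xi_N=-\sum_{i\le d}\xi_i$. The dual norm is

$$[\xi]_*=\frac12\sum_{i\le N}|\xi_i|=\max\Big\{\sum_{i\le d}\xi_i^+,\ \sum_{i\le d}\xi_i^-\Big\}.$$

We use the same notation in dimensions below $d$.

The unit ball of $[\cdot]$ has volume $N$, as one sees by splitting it according to the smallest coordinate. Splitting by signs, the unit ball of $[\cdot]_*$ has volume $\sum_k\binom dk/(k!(d-k)!)=\binom{2d}{d}/d!$. A beta integral now gives

$$\operatorname{vol}\{(u,\xi):[u]+\pi[\xi]_*\le L\}=\frac{N L^{2d}}{d!\,\pi^d}=(2\pi)^d\kappa_NL^{2d}.\tag{1}$$

In Sects. 4 and 5, $N$ is fixed and $L$ is sufficiently large. The letter $C$ denotes constants that may change from line to line and depend only on fixed parameters. The published results that we need are stated in Lemma 1.

**Lemma 1**

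(a) (Cover and Ordentlich 1996) *On every history, $\max_{\mathbf B}S_t\le(t+1)^d\int S_t\,d\mu$ for the uniform prior, and $\max_{\mathbf B}S_t\le2(t+1)^{d/2}\int S_t\,d\mu$ for the Dirichlet$(\frac12,\dots,\frac12)$ prior.*

(b) (Seip and Wallstén 1992) *Let $g_{a,\omega}(u)=e^{\mathrm i\omega\cdot u-\|u-a\|_2^2/2}$ and $\beta>\sqrt{2\pi}$. There is $c>0$ such that $\|\sum\gamma_{a,\omega}g_{a,\omega}\|_{L^2(\mathbb R^d)}\ge c\|\gamma\|_2$ for all finite sums over $(a,\omega)\in\beta\mathbb Z^{2d}$.*

(c) (Richter 1957) *Given a finite positive measure and $n$ integrable functions, some positive measure with at most $n$ atoms gives the same $n$ integrals.*

(d) (Borsuk–Ulam) *If $K<M$, every continuous map from the unit sphere of a norm on $\mathbb R^M$ to $\mathbb R^K$ takes equal values at some pair $\gamma,-\gamma$.*

For $d=1$, part (b) is the interpolation theorem for lattices of subcritical density, read through the Bargmann transform. The general case follows by taking tensor products.

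## 4 Portfolio Selection Strategy IUP and Its Competitive Performance

We shall express the daily gain of every CRP approximately as a linear combination of the daily gains of a few experts. The first step is a local approximation.

**Lemma 2** *Let $1\le m\le d$ and $0\le s\le2L$. Let $Q\subset\mathbb R^m$ be a closed cube with center $a$ and side $\ell\in[L^{3/4},2L^{3/4}]$. There is a real linear space $E$ of continuous functions on $Q$ with*

$$\dim E\le(1+o(1))\Big(\frac{\ell}{2\pi}\Big)^m\operatorname{vol}\{\xi:\pi[\xi]_*\le s+1\},$$

*uniformly in $s$, that has the following property. If $g$ is holomorphic on $\{u+\mathrm iy:[y]<\pi\}$, is real on $\mathbb R^m$, and satisfies*

$$|g(u+\mathrm iy)|\le Ae^{[u-a]}\quad\text{for }[y]\le\pi(1-1/L),\tag{2}$$

*then the uniform distance on $Q$ from $g$ to $E$ is at most $Ae^{3\ell-s}$.*

*Proof* Assume $a=0$. Put $r=L^{2/3}$ and $P=\ell+2r$, and let $Q'$ be the concentric cube of side $P$. Define the entire function

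$$w(z)=\pi^{-m/2}\int_{Q'}e^{-\sum_i(z_i-v_i)^2}dv.$$

It satisfies $|w(u+\mathrm iy)|\le e^{\|y\|_2^2}w(u)$. On $Q$ we have $0\le1-w\le Ce^{-r^2}$. At sup-distance $\rho$ from $Q'$ we have $w\le e^{-\rho^2}$.

Let $\tilde g(u)=\sum_{k\in\mathbb Z^m}(wg)(u+Pk)$. For $u\in Q$ and $k\ne0$, the point $u+Pk$ is at sup-distance at least $r\|k\|_\infty$ from $Q'$. Since $r^2=L^{4/3}$, on $Q$ we get

$$|\tilde g-g|\le Ae^{\ell}\Big(Ce^{-r^2}+\sum_{k\ne0}e^{2P\|k\|_\infty-r^2\|k\|_\infty^2}\Big)\le Ae^{-2L}.$$

The Fourier coefficient of $\tilde g$ at $\xi\in(2\pi/P)\mathbb Z^m$ is $P^{-m}\int(wg)(u)e^{-\mathrm i\xi\cdot u}du$. Choose $y$ with $[y]=\pi(1-1/L)$ and $\xi\cdot y=[y][\xi]_*$. Shifting the contour to $u-\mathrm iy$ bounds the coefficient by

$$CAe^{2\ell}e^{-\pi(1-1/L)[\xi]_*}.$$

The coefficients with $\pi[\xi]_*>s$ therefore have total modulus at most $AL^Ce^{2\ell-s}$.

Let $E$ consist of the real trigonometric polynomials with the remaining frequencies. The lattice cells have volume $(2\pi/P)^m$ and diameter $o(1)$, and $P/\ell\to1$. This gives the dimension bound. □

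The next lemma allows a larger error where $\mathbf b\cdot\mathbf x$ is small. This allowance is what produces the sharp constant.

**Lemma 3** *There are strictly positive portfolios $\mathbf c_1,\dots,\mathbf c_K$, with $K\le(1+o(1))\kappa_NL^{2d}$, and bounded Borel functions $\lambda_0,\dots,\lambda_K$ on $\{\mathbf b(u):[u]\le L+1\}$, such that for all $\mathbf b$ in this set and all days $\mathbf x$,*

$$\Big|\ln(\mathbf b\cdot\mathbf x)-\lambda_0(\mathbf b)-\sum_{k=1}^K\lambda_k(\mathbf b)\ln(\mathbf c_k\cdot\mathbf x)\Big|\le\frac{e^{-L}}2\,\frac{\mathbf 1\cdot\mathbf x}{\mathbf b\cdot\mathbf x}.\tag{3}$$

*Proof* Put $f_{\mathbf x}(u)=\ln(e^u\cdot\mathbf x)$ and $\ell=L^{3/4}$. Cover $\{[u]\le L+1\}$ by the grid cubes of side $\ell$ that meet it. Fix such a cube $Q$ with center $a$, and let $a_j$ be smallest among $a_1,\dots,a_N$. Put

$$s=L-[a]+6\ell\in[0,2L],\qquad p=\frac{e^{a_j}x^j}{e^a\cdot\mathbf x}.$$

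Let $E_1$ be the space of Lemma 2 for $Q$ and $s$.

If $z=u+\mathrm iy$ and $[y]<\pi$, the numbers $e^{z_i}$ lie in a sector of opening $[y]$ that contains the positive axis. Hence the principal logarithm extends $f_{\mathbf x}$ holomorphically. For $[y]\le\pi(1-1/L)$ and every nonnegative $\mathbf x$,

$$|e^z\cdot\mathbf x|\ge\cos([y]/2)\,e^u\cdot\mathbf x\ge L^{-1}e^u\cdot\mathbf x.\tag{4}$$

It follows that $|f_{\mathbf x}(z)-f_{\mathbf x}(a)|\le[u-a]+\ln L+\pi$. Thus $f_{\mathbf x}-f_{\mathbf x}(a)$ satisfies (2) with $A=L$. If $p\ge1/2$, it is therefore within $2Lp\,e^{3\ell-s}$ of $E_1$.

If $p<1/2$, put $f^0(u)=\ln\sum_{i\ne j}e^{u_i}x^i$. By (4),

$$|f_{\mathbf x}(z)-f^0(z)|=\left|\int_0^1\frac{e^{z_j}x^j\,d\tau}{\sum_{i\ne j}e^{z_i}x^i+\tau e^{z_j}x^j}\right|\le2Lp\,e^{[u-a]}.$$

So $f_{\mathbf x}-f^0$ is within $2Lp\,e^{3\ell-s}$ of $E_1$.

To approximate $f^0$, fix $k\ne j$. Then $f^0(u)-u_k$ has the same form as $f_{\mathbf x}$ in the $d-1$ variables $u_i-u_k$, $i\ne j,k$. These variables lie in a cube of side $2\ell$. Lemma 2, with $2L$ in place of $s$, puts $f^0$ within $Le^{6\ell-2L}$ of a space $E_2$ of dimension $O((\ell L)^{d-1})$ that does not depend on $\mathbf x$. We include $1$ and $u_k$ in $E_2$. For $d=1$, these two functions suffice.

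Let $E=E_1+E_2$. Since $b^j(a)\le e^{-[a]}$, every $u\in Q$ satisfies

$$pe^{[a]}\le\frac{\mathbf 1\cdot\mathbf x}{\mathbf b(a)\cdot\mathbf x}\le e^{\ell}\frac{\mathbf 1\cdot\mathbf x}{\mathbf b(u)\cdot\mathbf x}.$$

The last fraction is at least $1$. In both cases, therefore, for every $u\in Q$,

$$\operatorname{dist}(f_{\mathbf x},E)\le2Lp\,e^{3\ell-s}+Le^{6\ell-2L}\le e^{-L-\ell}\frac{\mathbf 1\cdot\mathbf x}{\mathbf b(u)\cdot\mathbf x}.\tag{5}$$

Let $n=\dim E\le L^C$. Choose nodes $u^{(1)},\dots,u^{(n)}\in Q$ that maximize the absolute determinant of the evaluation matrix of a basis of $E$. By Cramer's rule, the associated Lagrange functions satisfy $|\lambda_k|\le1$ on $Q$. Interpolation at these nodes thus has error at most $(1+n)\operatorname{dist}(f_{\mathbf x},E)$, and $(1+n)e^{-\ell}\le1/2$.

Take the experts $\mathbf c_k=\mathbf b(u^{(k)})$ and set $\lambda_0=\sum_k\lambda_kf_{\mathbf 1}(u^{(k)})-f_{\mathbf 1}$. Then (5) gives (3) on $Q$. We assign each $u$ to one cube and give coefficient zero to the experts of the other cubes.

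On $Q$ we have $s+1\le L-[u]+7\ell+1$. The total number of experts is therefore at most

$$\frac{1+o(1)}{(2\pi)^d}\operatorname{vol}\{(u,\xi):[u]+\pi[\xi]_*\le L+7\ell+1\}+O\big((L/\ell)^d(\ell L)^{d-1}\big).$$

By (1), this is $(1+o(1))\kappa_NL^{2d}$. □

Let $\varepsilon=e^{-L}$. For $\mathbf b\in\mathbf B$, the portfolio $\tilde{\mathbf b}=(\mathbf b+\varepsilon\mathbf 1)/(1+N\varepsilon)$ lies in the domain of Lemma 3. The *interpolated universal portfolio* (IUP) with prior $\mu$ makes its decisions as follows.

- Before trading, the investor fixes the experts of Lemma 3 and sets $S_0(\mathbf c_k)=1$.
- On each day $t=1,2,\dots$

  (1) The investor estimates the wealth of each CRP by
  $$\hat S_{t-1}(\mathbf b)=\big((1+N\varepsilon)e^{\lambda_0(\tilde{\mathbf b})}\big)^{t-1}\prod_{k=1}^KS_{t-1}(\mathbf c_k)^{\lambda_k(\tilde{\mathbf b})};$$

  (2) The investor plays
  $$\mathbf b_t=\frac{\int(\mathbf b+3\varepsilon\mathbf 1)\hat S_{t-1}(\mathbf b)\,d\mu}{(1+3N\varepsilon)\int\hat S_{t-1}(\mathbf b)\,d\mu};$$

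  (3) After observing $\mathbf x_t$, the investor multiplies each $S_{t-1}(\mathbf c_k)$ by $\mathbf c_k\cdot\mathbf x_t$.

**Theorem 1** *IUP combines at most $(1+o(1))\kappa_N\ln^{2d}(1/\varepsilon)$ experts as $\varepsilon\to0$. For all $T$ and all sequences of price relatives,*

$$\prod_{t=1}^T\mathbf b_t\cdot\mathbf x_t\ge e^{-3N\varepsilon T}\int S_T\,d\mu.\tag{6}$$

*With the Dirichlet$(\frac12,\dots,\frac12)$ prior, its regret is at most $\frac d2\ln(T+1)+\ln2+3N\varepsilon T$.*

*Proof* Put $\mathbf a=\mathbf b+\varepsilon\mathbf 1$. By (3),

$$\frac{\hat S_t(\mathbf b)}{\hat S_{t-1}(\mathbf b)}=(\mathbf a\cdot\mathbf x_t)e^{\zeta},\qquad|\zeta|\le\varepsilon\frac{\mathbf 1\cdot\mathbf x_t}{\mathbf a\cdot\mathbf x_t}\le1.$$

Since $1-|\zeta|\le e^\zeta\le1+2|\zeta|$, we obtain

$$\mathbf b\cdot\mathbf x_t\le\frac{\hat S_t(\mathbf b)}{\hat S_{t-1}(\mathbf b)}\le(\mathbf b+3\varepsilon\mathbf 1)\cdot\mathbf x_t.$$

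The left inequality gives $\hat S_T\ge S_T$. The right one gives $(1+3N\varepsilon)\,\mathbf b_t\cdot\mathbf x_t\ge\int\hat S_t\,d\mu/\int\hat S_{t-1}\,d\mu$. Multiplying over $t$ proves (6), and Lemma 1(a) gives the regret bound. □

In particular, with $\varepsilon=1/(T\ln T)$, IUP uses at most $(1+o(1))\kappa_N\ln^{2d}T$ experts and earns at least a fraction $1-o(1)$ of the wealth of UP on every sequence.

## 5 Optimality of the Number of Experts

A lower bound cannot assume that a good strategy estimates the wealth of the CRPs. The main step, Lemma 5, shows that an order-independent summary must nevertheless retain this information. We begin by showing that no strategy beats BCRP by much on every ordering of a history.

**Lemma 4** *For every strategy and every positive history $H$ with $|H|\le T$, some reordering $\tilde H$ satisfies $G(\tilde H)\le G^*(H)+d(1+\ln T)^2$.*

*Proof* Let $t=|H|$ and let $\mathbf b^*$ be the BCRP of $H$. Order the days uniformly at random, and let $H_r$ consist of the last $r$ days.

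By optimality of $\mathbf b^*$, for every $\mathbf b$ the $t$ ratios $(\mathbf b\cdot\mathbf x)/(\mathbf b^*\cdot\mathbf x)$ have mean at most $1$. Maclaurin's inequality then gives

$$\mathbb E\exp\big(G^{\mathbf b}(H_r)-G^{\mathbf b^*}(H_r)\big)\le1.$$

Integrate over the uniform prior and apply Lemma 1(a) and Jensen's inequality. This yields

$$\mathbb E\,G^*(H_r)\le\frac rtG^*(H)+d\ln(r+1).$$

Given the first $t-r$ days, the next day is uniform among those of $H_r$. The strategy's conditional expected gain on that day is thus at most $G^*(H_r)/r$. Summing over $r$ bounds its expected total gain by $G^*(H)+d\sum_{r\le t}\ln(r+1)/r$, which proves the claim. □

Put $\bar R=R+N(1+\ln T)^2$. Inequalities between vectors are coordinatewise, and $|q|=\mathbf 1\cdot q$ for nonnegative $q$. The next lemma holds for all $N$ and $T$.

**Lemma 5** *Suppose a strategy uses a summary and has regret at most $R$ on positive histories of length $T$. Let $H,H'$ be positive histories with the same length and the same summary, and put $F(\mathbf p)=G^{\mathbf p}(H')-G^{\mathbf p}(H)$ for positive vectors $\mathbf p$. Let $0<\theta\le1/4$, and let $q,q'\in\mathbb R^N$ satisfy $\theta^{-1}\mathbf 1\le q\le q'\le2q$, $|q|\le T/3$, and*

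$$\sum_{\mathbf x\in H}\frac{x^i}{q\cdot\mathbf x}\le\theta,\qquad\sum_{\mathbf x\in H'}\frac{x^i}{q\cdot\mathbf x}\le\theta\qquad(i\le N).\tag{7}$$

*Then there are $\mathbf p,\mathbf p'$ with $q\le\mathbf p\le(1+4\theta)q$ and $q'\le\mathbf p'\le(1+4\theta)q'$ such that*

$$|F(\mathbf p)-F(\mathbf p')|\le16N^2\bar R/\theta.$$

*Proof* We continue both histories with the days $\mathbf y_i=(1-N\varsigma)\mathbf e^i+\varsigma\mathbf 1$, where $\mathbf e^i$ is a coordinate vector and $\varsigma>0$ is small. For every portfolio $\mathbf b$, the numbers $\mathbf b\cdot\mathbf y_i$ sum to $1$.

Let $n$ be a nonnegative integer vector with $\tau:=|H|+|n|\le T$. Let $U(n)$ be the least gain of the strategy over all orderings of the days of $H$ together with $n_i$ copies of each $\mathbf y_i$. Put

$$V(n)=\max_{\mathbf b\in\mathbf B}\Big\{G^{\mathbf b}(H)+\sum_in_i\ln b^i\Big\}.$$

Define $U',V'$ from $H'$ in the same way. There are finitely many $n$, so for small $\varsigma$ the values $V,V'$ are within $1/2$ of the corresponding BCRP gains. By the regret bound and Lemma 4, $U-V$ and $U'-V'$ take values in a fixed interval of length $\bar R$.

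After any of these orderings, whether built from $H$ or from $H'$, the strategy plays the same portfolio $\mathbf f(n)$. Write $\Delta_iU(n)=U(n+\mathbf e^i)-U(n)$. For $\tau<T$, appending $\mathbf y_i$ to a minimizing ordering shows that

$$s_i(n):=\ln(\mathbf f(n)\cdot\mathbf y_i)-\Delta_iU(n)\ge0,\qquad s_i'(n):=\ln(\mathbf f(n)\cdot\mathbf y_i)-\Delta_iU'(n)\ge0.$$

We shall show that these quantities are small on average.

For $n\ge q$, let $\mathbf b_n$ be the maximizer in $V(n)$. It is interior and satisfies

$$\frac{n_i}{b_n^i}+\sum_{\mathbf x\in H}\frac{x^i}{\mathbf b_n\cdot\mathbf x}=\tau.$$

Hence $\tau\mathbf b_n\ge n\ge q$. By (7), the sum is then at most $\theta\tau$, and so

$$n\le\tau\mathbf b_n\le n/(1-\theta).\tag{8}$$

Comparing maximizers also gives

$$\ln b_n^i\le\Delta_iV(n)\le\ln b^i_{n+\mathbf e^i}.\tag{9}$$

Put $h_i=\lceil\theta q_i\rceil$. For integer vectors $k$ with $\lceil q\rceil\le k\le\lceil q'\rceil$, consider the box

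$$\mathcal B_k=k+\prod_i\{0,\dots,h_i-1\}.$$

Its points satisfy $q\le n\le\frac52q$. Multiplying (7) by $q_i$ and summing gives $|H|\le\theta|q|$. Hence $\tau+1\le3|q|\le T$ throughout the box, and (8) yields

$$\frac{q_i}{3|q|}\le b_n^i\le\frac{4q_i}{|q|}.\tag{10}$$

Gibbs' inequality and (9) imply

$$\sum_ib_n^is_i(n)\le\sum_ib_n^i\big(\ln b_n^i-\Delta_iU(n)\big)\le\sum_ib_n^i\,\Delta_i(V-U)(n).$$

By (9), $b_n^i$ is nondecreasing along each line in direction $i$. Summation by parts therefore bounds the sum of $b_n^i\Delta_i(V-U)$ along a line of the box by $\bar R\max b_n^i$. Each such line has $h_i$ points. Writing $\operatorname{av}_k$ for the average over $\mathcal B_k$ and using (10), we get

$$\operatorname{av}_k\sum_ib_n^is_i(n)\le\frac{4N\bar R}{\theta|q|},\qquad\text{hence}\qquad0\le\operatorname{av}_ks_i\le\frac{12N\bar R}{\theta q_i}.$$

The same bound holds for $s_i'$.

Now $\Delta_i(U'-U)=s_i-s_i'$. Moving the box one step in direction $i$ thus changes $\operatorname{av}_k(U'-U)$ by at most $12N\bar R/(\theta q_i)$. Going from $\lceil q\rceil$ to $\lceil q'\rceil$ takes at most $\frac54q_i$ steps in direction $i$. Therefore

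$$\big|\operatorname{av}_{\lceil q\rceil}(V'-V)-\operatorname{av}_{\lceil q'\rceil}(V'-V)\big|\le15N^2\bar R/\theta+2\bar R\le16N^2\bar R/\theta.$$

Finally, $F(\mathbf b_n)\le V'(n)-V(n)\le F(\mathbf b_n')$, where $\mathbf b'_n$ is the maximizer in $V'(n)$. The function $F$ is invariant under scaling, because $|H|=|H'|$. On the first box we have $n\le(1+2\theta)q$, so (8) puts both $\tau\mathbf b_n$ and $\tau\mathbf b'_n$ between $q$ and $(1+4\theta)q$. By the intermediate value theorem, the first average equals $F(\mathbf p)$ for some $\mathbf p$ in that range. The last box gives $\mathbf p'$ in the same way. □

To apply Lemma 5, we need a large family of possible differences $F$. The next lemma represents the functions of Lemma 1(b) as signed mixtures of daily gains.

**Lemma 6** *For all $a,\omega\in\mathbb R^d$ there is a complex function $\psi$ such that, for all $u$,*

$$\int\ln(\mathbf b(u)\cdot e^v)\,\psi(v)\,dv=g_{a,\omega}(u),\qquad\int e^{[v]}|\psi(v)|\,dv\le C(1+\|\omega\|_2)^Ce^{[a]+\pi[\omega]_*}.$$

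*Proof* Let $\Lambda(w)=\ln(1+\sum_{i\le d}e^{w_i})$ and $\mathcal D=(\partial_1+\dots+\partial_d)\partial_1\cdots\partial_d$. Direct differentiation gives

$$\mathcal D\Lambda=(-1)^{d-1}\varrho,\qquad\varrho(w)=\frac{d!\,e^{w_1+\dots+w_d}}{(1+\sum_{i\le d}e^{w_i})^{d+1}}.$$

Here $\varrho$ is the density of $(\ln(X_i/X_N))_{i\le d}$ for independent standard exponential variables $X_1,\dots,X_N$. Consequently,

$$\int\varrho(w)e^{-\mathrm i\xi\cdot w}dw=\prod_{j=1}^N\Gamma(1-\mathrm i\xi_j).$$

We have $g_{a,\omega}(u)=\int\hat g(\xi)e^{\mathrm i\xi\cdot u}d\xi$, where $\hat g(\xi)=(2\pi)^{-d/2}e^{-\mathrm i(\xi-\omega)\cdot a-(\xi-\omega)\cdot(\xi-\omega)/2}$. Define the Schwartz functions

$$\chi(v)=\int\frac{\hat g(\xi)e^{-\mathrm i\xi\cdot v}}{\prod_{j\le N}\Gamma(1-\mathrm i\xi_j)}\,d\xi,\qquad\psi=\mathcal D\chi.$$

Note that $\ln(\mathbf b(u)\cdot e^v)=\Lambda(u+v)-\Lambda(u)$ and $\int\psi=0$. Integration by parts and Fubini's theorem give

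$$\int\ln(\mathbf b(u)\cdot e^v)\psi(v)\,dv=\int\varrho(u+v)\chi(v)\,dv=g_{a,\omega}(u).$$

The function $1/\Gamma$ is entire. For bounded $\sigma$, Stirling's formula gives $|1/\Gamma(\sigma+\mathrm it)|\le C(1+|t|)^Ce^{\pi|t|/2}$. In the integral for $\psi$, shift each $\xi_j$, $j\le d$, by $-2\mathrm i\operatorname{sign}(a_j+v_j)$. This yields

$$|\psi(v)|\le Ce^{-2\|a+v\|_1}\int(1+\|\xi\|_2)^Ce^{\pi[\xi]_*-\|\xi-\omega\|_2^2/2}d\xi\le C(1+\|\omega\|_2)^Ce^{\pi[\omega]_*-2\|a+v\|_1}.$$

The stated bound follows from $[v]\le[a]+\|a+v\|_1$. □

We can now prove the main result.

**Theorem 2** *Fix $N\ge2$. As $T/R\to\infty$ with $R\ge\frac d2\ln(T+1)+1$, both $K_N(T,R)$ and $D_N(T,R)$ equal*

$$(1+o(1))\,\frac{N}{(N-1)!}\left(\frac{\ln^2(T/R)}{2\pi^2}\right)^{N-1}.$$

*Proof* For the upper bound, put $R_0=\frac d2\ln(T+1)+1$. Apply Theorem 1 with $\varepsilon=R/(6NT)$ if $R\ge2R_0$, and with $\varepsilon=1/(10NT)$ otherwise. In both cases the regret is at most $R$, and $\ln(1/\varepsilon)\sim\ln(T/R)$.

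For the lower bound, put $L=\ln(T/R)$. Since $R\ge1$, we have $\bar R\le CL^2R$. Fix $\delta\in(0,1/2)$ and $\beta>\sqrt{2\pi}$. By (1), the number of points $(a,\omega)\in\beta\mathbb Z^{2d}$ with $[a]+\pi[\omega]_*\le(1-2\delta)L$ is

$$M=(1+o(1))(2\pi/\beta^2)^d(1-2\delta)^{2d}\kappa_NL^{2d}.$$

It suffices to prove $D_N(T,R)\ge M$ for large $L$, and then to let $\delta\to0$ and $\beta\to\sqrt{2\pi}$.

*Step 1: functions that cannot be nearly constant.* Pairing $\omega$ with $-\omega$, the real and imaginary parts of these $g_{a,\omega}$ give $M$ real functions $g_1,\dots,g_M$. For $\|\gamma\|_2=1$, put $g^\gamma=\sum_k\gamma_kg_k$. This function is $L^C$-Lipschitz, and by Lemma 1(b) its $L^2$ norm is at least a positive constant.

Outside $\Omega=\{[u]\le(1-\delta)L\}$, every center $a$ is at Euclidean distance at least $\delta L/2$. Both the supremum and the $L^2$ norm of $g^\gamma$ there are thus at most $e^{-L}$. Hence $|g^\gamma|\ge L^{-d/2}/C$ somewhere in $\Omega$.

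Starting from that point, increase $u_1$ in steps of $\ln2$. We leave $\Omega$ within $O(L)$ steps. So there is $u\in\Omega$ such that

$$|g^\gamma(u)-g^\gamma(u')|\ge L^{-N},\qquad u'=u+(\ln2,0,\dots,0).\tag{11}$$

*Step 2: finitely many kinds of days.* By Lemma 6, each $g_k$ is represented by a real function $\psi_k$ with $\int e^{[v]}|\psi_k|\le L^Ce^{(1-2\delta)L}$. Take the experts $\mathbf c$ of Lemma 3 with $2L$ in place of $L$. Apply Lemma 1(c) to the positive and negative parts of each $\psi_k$, preserving the integrals of $1$, $e^{[v]}$ and all the functions $\ln(\mathbf c\cdot e^v)$.

For $\mathbf x=e^v$, the error in (3) is now at most $Ne^{[v]-2L}/2$. We thus obtain points $v_1,\dots,v_m$, with $m\le L^C$, and real numbers $z_{kj}$ such that, with $Z_j=\sum_k|z_{kj}|$,

$$\sum_jZ_je^{[v_j]}\le L^Ce^{(1-2\delta)L},\qquad\Big|\sum_jz_{kj}\ln(\mathbf b(u)\cdot e^{v_j})-g_k(u)\Big|\le e^{-L}\quad([u]\le2L).\tag{12}$$

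*Step 3: a sphere of histories.* Put $W=Re^{\delta L}$ and

$$w_j(\gamma)=W\Big(Z_j+\sum_k\gamma_kz_{kj}\Big)\in[0,2WZ_j].$$

The history $H(\gamma)$ has $m$ blocks. Block $j$ has $\lceil2WZ_j\rceil$ days, and its $r$th day is

$$e^{\alpha v_j},\qquad\alpha=\min\{1,\max\{0,w_j(\gamma)-r+1\}\}.$$

These histories are positive, have a common length, and depend continuously on $\gamma$. In block $j$, the exponents $\alpha$ sum to $w_j(\gamma)$, and at most one of them is fractional.

By convexity, $e^{\alpha[v]}\le1+\alpha e^{[v]}$. Together with (12), this gives

$$\sum_{\mathbf x\in H(\gamma)}\frac{\max_ix^i}{\min_ix^i}\le m+4W\sum_jZ_je^{[v_j]}\le L^Ce^{-\delta L}T.\tag{13}$$

In particular, the histories are shorter than $T$.

On a fractional day, $\ln(\mathbf b\cdot e^{\alpha v_j})$ differs from $\alpha\ln(\mathbf b\cdot e^{v_j})$ by at most

$$\alpha[v_j]\le\ln(1+\alpha e^{[v_j]})\le\ln(1+T),$$

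where we used $\alpha\le2WZ_j$ and (13). Therefore $F(\mathbf p)=G^{\mathbf p}(H(\gamma))-G^{\mathbf p}(H(-\gamma))$ satisfies

$$|F(e^u)-2Wg^\gamma(u)|\le2WMe^{-L}+2m\ln(1+T)\le L^CR\qquad([u]\le2L).\tag{14}$$

*Step 4: the contradiction.* Suppose a summary of dimension less than $M$ gives regret at most $R$. By Lemma 1(d), some pair $H(\gamma),H(-\gamma)$ has the same summary. Take $u$ from (11), and set

$$\theta=e^{-\delta L/2},\qquad q=\tfrac T3\mathbf b(u).$$

Let $q'$ be $q$ with its first coordinate doubled. Then $q_i\ge e^{\delta L}/(3N)\ge1/\theta$, and (13) implies (7). Lemma 5 provides $\mathbf p,\mathbf p'$ with

$$|F(\mathbf p)-F(\mathbf p')|\le L^CRe^{\delta L/2}.$$

The logarithmic coordinates of $\mathbf p$ and $\mathbf p'$ are within sup-distance $4\theta$ of $u$ and $u'$. Hence (11) and (14) give

$$|F(\mathbf p)-F(\mathbf p')|\ge2W(L^{-N}-L^C\theta)-L^CR\ge L^{-N}Re^{\delta L}.$$

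The two bounds are incompatible for large $L$. □

Let $\varepsilon_N(K)$ be the infimum, over strategies that combine $K$ experts fixed for all time, of the upper limit as $T\to\infty$ of the worst-case regret divided by $T$.

**Corollary 1** *As $K\to\infty$,*

$$\varepsilon_N(K)=\exp\big(-(1+o(1))(K/\kappa_N)^{1/(2d)}\big).$$

*In particular, $\varepsilon_2(K)=e^{-(\pi+o(1))\sqrt K}$, and no strategy that combines a fixed finite set of experts is universal.*

*Proof* Theorem 1 gives the upper bound. Conversely, if $\varepsilon_N(K)<e^{-L}$, then $K_N(T,Te^{-L})\le K$ for all large $T$. Theorem 2 then gives $K\ge(1-o(1))\kappa_NL^{2d}$ as $L\to\infty$. This proves the lower bound, and it also excludes $\varepsilon_N(K)=0$. □

Taking the single stocks as experts, we see that no rule based only on the date and the current prices is universal. This applies to WAAS with any schedule of learning rates.

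## 6 Markets with Many Stocks

Theorem 2 keeps $N$ fixed. When $N$ is as large as $\log_2T$, almost none of the compression survives.

**Theorem 3** *There is an absolute constant $c>0$ such that, for $T\ge2$, $R\ge0$ and $N\ge\log_2T+2$,*

$$K_N(T,R)\ge D_N(T,R)\ge\left\lfloor\frac{cT}{(R+\ln^3T)\ln^3T}\right\rfloor.$$

*On the other hand, for all $N$ and $T$, $2NT+1$ experts suffice to reproduce UP exactly for $T$ days.*

*Proof* Extra stocks can be made copies of an existing stock. For the lower bound we may therefore take $N$ to be the least even integer that is at least $\log_2T$. Put

$$M=\lfloor10^{-9}T/(N^3\bar R)\rfloor.$$

It suffices to prove $D_N(T,R)\ge M$, and we may assume $M\ge1$. Since $\binom N{N/2}\ge T/(N+1)\ge M$, there are distinct sets $I_1,\dots,I_M$ of $N/2$ stocks. Put

$$\eta=\frac1{200NM},\qquad r=\Big\lfloor\frac T{25000NM}\Big\rfloor,\qquad\nu=\frac T{3N},\qquad\theta=\frac1{40}.$$

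For $\|\gamma\|_\infty=1$, let $H(\gamma)$ contain $r$ copies of each of $M$ days. The $j$th of these days, $\mathbf x_j$, equals $1$ on $I_j$ and $\eta(2+\gamma_j)$ elsewhere.

Suppose a summary of dimension less than $M$ gives regret at most $R$. By Lemma 1(d), it takes the same value on some pair $H(\gamma),H(-\gamma)$. Changing the sign of $\gamma$ if necessary, we have $\gamma_k=1$ for some $k$. The difference of the two cumulative gains is

$$F(\mathbf p)=r\sum_j\ln\frac{\rho_j(\mathbf p)+2+\gamma_j}{\rho_j(\mathbf p)+2-\gamma_j},\qquad\rho_j(\mathbf p)=\frac{\sum_{i\in I_j}p^i}{\eta\sum_{i\notin I_j}p^i}.$$

Let $q$ equal $\nu\eta$ on $I_k$ and $\nu$ elsewhere. Let $q'$ be $q$ with its coordinates in $I_k$ doubled. Then $|q|\le T/3$ and $\min_iq_i\ge40$. In both histories, $q\cdot\mathbf x_k\ge\nu\eta N$, and $q\cdot\mathbf x_j\ge\nu$ for $j\ne k$. The sums in (7) are thus at most $201rM/\nu\le\theta$. Lemma 5 gives $\mathbf p,\mathbf p'$ with

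$$|F(\mathbf p)-F(\mathbf p')|\le640N^2\bar R.$$

Here $\rho_k(\mathbf p)\le11/10$ and $\rho_k(\mathbf p')\ge20/11$. The $k$th term therefore contributes at least

$$r\Big(\ln\frac{41}{21}-\ln\frac{53}{31}\Big)>0.13r$$

to $F(\mathbf p)-F(\mathbf p')$. For $j\ne k$, the set $I_j$ contains a stock outside $I_k$, so $\rho_j\ge1/(\eta N)$ at both points. These terms together contribute at most $4\eta NMr=0.02r$ in absolute value. Hence $r\le6400N^2\bar R$. This contradicts $r\ge\lfloor40000N^2\bar R\rfloor$.

For the upper bound we use a dimension argument, as in Dym and Gortler (2022). Let $Z$ be the set of pairs of histories of length $T$ whose wealth functions on $\mathbf B$ differ. It is semialgebraic of dimension at most $2NT$. Hence it is a finite union of connected semialgebraic analytic manifolds (Bochnak et al. 1998).

Pick one pair in each manifold. Finitely many nonzero polynomials cannot have zero sets covering $\mathbf B$, so some expert distinguishes all the chosen pairs. By analyticity, the pairs in $Z$ that this expert fails to distinguish form a semialgebraic set of smaller dimension. After $2NT+1$ repetitions, no pair remains.

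The wealths of these experts thus determine the function $S_T$. Padding with days equal to $\mathbf 1$ shows that they also determine $S_t$ for each $t\le T$, and hence the portfolios of UP. □

If $N\ge\log_2T+2$, and $N$ and $R\ge R_0$ are bounded by powers of $\ln T$, then both $K_N(T,R)$ and $D_N(T,R)$ equal $T$ up to polylogarithmic factors. In the same markets, the order-dependent strategy of Jouanne et al. (2026) achieves polylogarithmic regret with polylogarithmically many stored numbers.

## 7 Conclusions

This paper determines how many stationary experts are needed to compete with BCRP when decisions are based on their cumulative gains. For a fixed number of stocks the answer is $(1+o(1))\kappa_N\ln^{2(N-1)}(T/R)$. It is attained by IUP, and no continuous order-independent summary improves on it. With about $\log_2T$ stocks, polylogarithmic regret requires such a summary to be almost as large as the history itself.

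These results count experts, not arithmetic operations, and IUP still contains an integral over $\mathbf B$. They are also asymptotic, and we have not tested IUP on market data. The transition between fixed $N$ and $N$ of order $\ln T$ remains open.
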